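# Coalitional Manipulation of Scoring-Based Shortlisting: How Many Seats Does Hardness Protect?

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition of $r$ voters with additive utilities wants to influence which $k$ of $m$ candidates a scoring rule shortlists. Optimal manipulation is NP-hard already for Borda and $r=2$. We show that this hardness protects few seats. For every scoring vector, a polynomial-time algorithm finds a manipulation that is as good, in total utility, as any attainable shortlist without its $O(\log m\log 2r)$ best members. This holds if the scores are given in unary, or $r$ is constant, or the coalition's utility takes constantly many values. Otherwise it holds up to a factor $1-\varepsilon$, for any fixed $\varepsilon>0$. From a recent result on bin packing we deduce that no constant number of seats suffices, unless P = NP.

For egalitarian coalitions, with lexicographic tie-breaking and unary scores or constant $r$, a randomized algorithm loses the value of $O(\log m\log 2r+\sqrt r)$ seats. Avoiding the term $\sqrt r$ is NP-hard. Finally, a single voter can manipulate every scoring rule optimally in polynomial time, contrary to a conjecture of Obraztsova, Zick, and Elkind.

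## 1 Introduction

A festival jury shortlists two of five films $a,b,c,d,e$. Every juror ranks the films, awarding $4,3,2,1,0$ points. Three jurors have already voted
$$c\succ d\succ e\succ a\succ b,\qquad c\succ e\succ b\succ d\succ a,\qquad d\succ a\succ b\succ e\succ c,$$
so the films have $4,4,8,8,6$ points. The two remaining jurors want $a$ and $b$. If both vote $a\succ b\succ e\succ c\succ d$, then $b$ only ties with $c$ and $e$. They do better by voting $a\succ b\succ c\succ e\succ d$ and $b\succ a\succ d\succ e\succ c$. Now $a$ and $b$ have 11 points and no rival has more than 10.

The two jurors solved a covering problem for their favorites and a packing problem for the rivals. In general, a coalition must also decide which candidates to put on which side. Bredereck, Kaczmarczyk, and Niedermeier [5] introduced this problem and solved its utilitarian version for $\ell$-Bloc, where every score is 0 or 1. They named other scoring rules as the next step. An exact algorithm is unlikely there, because Borda is NP-hard to manipulate with two manipulators and one seat [3, 8].

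With one seat, hardness puts the whole outcome out of reach. With many seats, it might protect the entire shortlist or only its last place. To judge complexity as a defense of shortlisting, one therefore has to ask *how many seats* it protects.

**Our Contributions.** Our main result (Theorem 1) is that, under scoring rules, an efficient utilitarian coalition gives up only $O(\log m\log 2r)$ seats compared with a computationally unbounded one. It needs no additional voters and no margin of victory. The scoring vector is arbitrary and part of the input. A further factor $1-\varepsilon$ is lost only if the scores are in binary and both $r$ and the number of utility values are unbounded. The guarantee is asymptotic and says nothing about shortlists shorter than the loss.

We complement this in three ways.

- For egalitarian coalitions (lexicographic tie-breaking, and unary scores or constant $r$), a randomized algorithm loses the value of $O(\sqrt r)$ further seats. This term is tight (Theorem 2, Proposition 2).
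- A single manipulator loses nothing under lexicographic, optimistic, pessimistic, or uniformly random tie-breaking (Theorem 3).
- Unless P = NP, the loss in Theorem 1 cannot be made constant (Theorem 4, which relies on the preprint [20]). Under Copeland's rule, hardness protects linearly many seats even against one voter (Proposition 3).

**Related Work.** Meir et al. [17] introduced multiwinner manipulation with additive utilities. Obraztsova, Zick, and Elkind [19] solved the single-manipulator problem for approval-type rules and for few seats. As reported in [5], they conjectured hardness for general scoring rules.

For one seat, known approximations add manipulators [21, 22] or allow an error in the scores. Keller, Hassidim, and Hazon [13] obtain the latter from a configuration linear program similar to ours. Neither type of guarantee bounds the number of lost seats, since a few points can decide a whole shortlist.

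Guo, Hu, and Zhang [10] ask how many incumbents a coalition can displace, which is a case of 0/1 utilities. They split the problem at a cutoff score into two independent halves, as we do in Lemma 4. For general scoring vectors they give necessary conditions based on majorization. They also state an exact characterization for scores in arithmetic progression, which we do not use.

Our rounding adapts the iterated grouping of Karmarkar and Karp [12] for bin packing; Hoberg and Rothvoss [11] later sharpened that method using discrepancy theory. In our setting no bin can be added, every bin receives exactly $r$ items, and the algorithm chooses which bins are covered and which are packed. Manurangsi and Suksompong [15] used discrepancy to prove square-root guarantees for groups in fair division.

**Organization.** Section 2 fixes notation. Section 3 defines our notion of approximation and replaces votes by *plans*, which Section 4 shows how to compute. Section 5 contains the results on manipulation, and Table 1 in Section 6 summarizes them.

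## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. An instance consists of

- a set $C$ of $m$ candidates and a number $k\in[m-1]$ of seats,
- an integer scoring vector $\alpha_1\ge\dots\ge\alpha_m\ge0$,
- a list of non-manipulative votes (linear orders over $C$), and
- the utility functions $u_1,\dots,u_r\colon C\to\mathbb N$ of $r$ manipulators.

Numbers are in binary unless stated otherwise. A vote gives $\alpha_j$ points to the candidate in position $j$. The *base score* $s(c)$ is the number of points that $c$ gets from the non-manipulative votes. A *manipulation* $W$ is a list of $r$ votes. It gives $c$ a *gain* $g_W(c)$, and the *final score* of $c$ is $s(c)+g_W(c)$. The *shortlist* $S(W)$ consists of the $k$ candidates with the highest final scores. A set is *attainable* if it equals $S(W)$ for some $W$.

We extend functions on $C$ additively to sets. Following [5], the *egalitarian* value of $S$ is $\operatorname{egal}(S)=\min_i u_i(S)$. The *utilitarian* and *candidate-wise egalitarian* values both have the form $u(S)$, with $u(c)=\sum_i u_i(c)$ and $u(c)=\min_i u_i(c)$, respectively. We call $u$ the *coalition's utility*.

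By default, ties are broken lexicographically, by a given priority order. For a single function $u$, this covers optimistic and pessimistic tie-breaking: order the candidates by decreasing or increasing utility [5].

Our algorithms remove ties as follows. They replace $\alpha$ by $m\alpha$ and $s(c)$ by $m\,s(c)+\pi(c)$, where $\pi(c)\in\{0,\dots,m-1\}$ is the number of candidates with lower priority than $c$. Every $S(W)$ stays the same, and both the base scores and the final scores become pairwise distinct. A candidate is *stronger* than another if its base score is higher.

We say that $W$ *separates $S$ at $z$* if exactly the members of $S$ have final score at least $z$. Every attainable set is separated at some element of
$$Z=\{s(c)+\alpha_{j_1}+\dots+\alpha_{j_r} : c\in C,\ j_1,\dots,j_r\in[m]\}.$$
This set can be listed in polynomial time if $\alpha$ is in unary or $r$ is constant.

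For egalitarian coalitions we use the following result.

**Partial Coloring Lemma** (Lovett and Meka [14, Theorem 4]). *Let $v_1,\dots,v_p\in\mathbb R^n$, $y^0\in[-1,1]^n$, and $0<\delta<0.1$. Let $\lambda_1,\dots,\lambda_p\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n/16$. A randomized algorithm, running in time polynomial in $n$, $p$, and $1/\delta$, finds with probability at least $0.1$ a point $y\in[-1,1]^n$ such that $|\langle y-y^0,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$, and at least $n/2$ coordinates of $y$ have absolute value at least $1-\delta$.*

## 3 Model for Approximate Manipulation

### 3.1 Measuring the Loss in Seats

A purely multiplicative guarantee is impossible unless P = NP, because it is NP-hard to decide whether a Borda coalition can obtain positive utility [3, 8]. We count lost seats instead.

**Definition 1.** Let $u^{-t}(S)$ be the utility of $S$ after removing its $t$ most valuable members, and $0$ if $|S|\le t$. A manipulation $W$ is *optimal up to $t$ seats* if $u(S(W))\ge u^{-t}(S^*)$ for every attainable $S^*$.

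For 0/1 utilities, this means electing at most $t$ fewer favorites than the maximum possible. The first observation shows that a few uncontrolled candidates do little harm.

**Observation 1.** *Suppose that under $W$ every member of $A$ finishes above every member of $B$, and $|B|\ge m-k-\Delta$. Then $|A\setminus S(W)|\le\Delta$.*

*Proof.* All members of $A$ finish in the first $m-|B|\le k+\Delta$ places. ∎

The second observation restricts the shortlists worth trying. Given disjoint classes $C_1,\dots,C_D\subseteq C$ and numbers $n_j\le|C_j|$ with sum at most $k$, take the $n_j$ strongest members of each $C_j$. Then add the strongest remaining candidates until there are $k$. Call the result $T(n_1,\dots,n_D)$.

**Observation 2.** *If some attainable set has at least $n_j$ members in each $C_j$, then $T(n_1,\dots,n_D)$ is attainable.*

*Proof.* Let $W$ separate $S$ at $z$, and let $c'\notin S$ be stronger than $c\in S$. Exchange $c$ and $c'$ in all votes of $W$. Then $c'$ has final score $s(c')+g_W(c)\ge z$, and $c$ has final score $s(c)+g_W(c')<z$. So replacing a member by a stronger non-member preserves attainability.

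Among the attainable sets with the stated property, take one of maximum total base score. By exchanges within classes, it contains the $n_j$ strongest members of each $C_j$. By exchanges of its other members, these are the strongest remaining candidates. ∎

### 3.2 Plans

Fix *requirements* $\operatorname{need},\operatorname{room}\colon C\to\mathbb Z\cup\{\pm\infty\}$. A manipulation $W$ *meets the requirements on $(A,B)$* if $g_W(c)\ge\operatorname{need}(c)$ for all $c\in A$ and $g_W(c)\le\operatorname{room}(c)$ for all $c\in B$. The *requirements of threshold $z$* are $\operatorname{need}(c)=z-s(c)$ and $\operatorname{room}(c)=z-1-s(c)$.

**Definition 2.** An *option* consists of a candidate $c$ and a multiset of $r$ positions, called its *slots*. There are two kinds.

- In a *winning* option, all slots lie in $[k]$ and are together worth at least $\operatorname{need}(c)$ points.
- In a *losing* option, all slots lie in $[m]\setminus[k]$ and are together worth at most $\operatorname{room}(c)$ points.

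A *plan* $P$ is a set of options, at most one per candidate. It is *complete* if $|P|=m$. We write $P^+$ and $P^-$ for the candidates with a winning and a losing option in $P$.

Let $I_j=\{1,\dots,j\}$ for $j\le k$ and $I_j=\{j,\dots,m\}$ for $j>k$. These sets form two *chains*, $I_1\subset\dots\subset I_k$ and $I_m\subset\dots\subset I_{k+1}$. Let $f_j(o)$ be the number of slots of option $o$ in $I_j$. The $j$-th *load* of $P$ is $f_j(P)=\sum_{o\in P}f_j(o)$. A plan is *valid* if $f_j(P)\le r|I_j|$ for all $j$. Taking $j=k$ and $j=k+1$ shows that a valid plan has $|P^+|\le k$ and $|P^-|\le m-k$.

**Example 1.** Take threshold 11 in the festival election, with the original scores. Give $a$ and $b$ the slots $\{1,2\}$, give $c$ and $d$ the slots $\{3,5\}$, and give $e$ the slots $\{4,4\}$. This plan is complete and valid.

The next lemma extends the known passage from score assignments to votes [8] to incomplete plans.

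**Lemma 1.** *(a) If $|S|=k$ and some manipulation meets the requirements on $(S,C\setminus S)$, then there is a complete valid plan $P$ with $P^+=S$.*

*(b) From a valid plan $P$ one can compute in polynomial time a manipulation that meets the requirements on $(P^+,P^-)$.*

*Proof.* (a) In each vote, move $S$ to the top, keeping the order inside $S$ and inside $C\setminus S$. Gains in $S$ do not decrease, and other gains do not increase. The positions of each candidate now form an option, and every position is used $r$ times.

(b) Sort the slots of the winning options increasingly. If the $i$-th slot is position $j$, then $i\le f_j(P)\le rj$. Replace it by position $\lceil i/r\rceil\le j$. Symmetrically, sort the slots of the losing options decreasingly and replace the $i$-th by $m+1-\lceil i/r\rceil$. The requirements remain met, and no position is used more than $r$ times.

Give the unused copies of positions to the candidates without an option, $r$ to each. Candidates and positions now form an $r$-regular bipartite multigraph. By Kőnig's theorem it splits, in polynomial time, into $r$ perfect matchings. These are the votes. ∎

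## 4 Computing Almost Complete Plans

A *planning instance* consists of $C,\alpha,k$, the number $r$ in unary, requirements, rational *weights* $w_1,\dots,w_h\colon C\to[0,1]$, and *targets* $q_1,\dots,q_h\in\{0,\dots,k\}$. It is *satisfiable* if there is a complete valid plan $P$ with $w_i(P^+)\ge q_i$ for all $i$.

A *fractional plan* $x$ assigns nonnegative values $x_o$ to options, with sum at most 1 for each candidate. Its *mass* is $\sum_o x_o$. Loads $f_j(x)$ and weights $w_i(x)$ are defined linearly. Here a winning option of $c$ has weight $w_i(c)$ and a losing option has weight 0.

### 4.1 Finding a Fractional Plan

There may be exponentially many options, and optimizing over them is a knapsack problem. We use Blackwell's approachability method [4], which needs only small integer prices.

**Lemma 2.** *In polynomial time one can either correctly declare a planning instance unsatisfiable, or find a fractional plan $x$ of mass $m$, with at most $2m+h$ nonzero values, such that $f_j(x)\le r|I_j|+1$ for all $j$ and $w_i(x)\ge q_i-2$ for all $i$.*

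*Proof.* Let $\hat w_i(c)=\lceil m\,w_i(c)\rceil$. For a complete plan $P$, valid or not, let $v(P)\in\mathbb Z^{m+h}$ have the entries
$$f_j(P)-r|I_j|\quad(j\in[m]),\qquad mq_i-\hat w_i(P^+)\quad(i\in[h]).$$
A plan witnessing satisfiability has $v(P)\le0$. Every complete plan has $\|v(P)\|_2^2\le K:=(m+h)\,m^2(m+r)^2$.

**Iteration.** Let $e_0=0$. For $n=1,\dots,K$, find a complete plan $P_n$ minimizing $\langle e_{n-1},v(P_n)\rangle$. If there is no complete plan or the minimum is positive, declare the instance unsatisfiable. This is correct because $e_{n-1}\ge0$. Otherwise let $e_n$ be the coordinatewise maximum of $e_{n-1}+v(P_n)$ and $0$.

We have $\|e_n\|_2^2\le\|e_{n-1}+v(P_n)\|_2^2\le\|e_{n-1}\|_2^2+K$. Hence every entry of every $e_n$ is an integer between $0$ and $K$. Moreover, $\sum_n v(P_n)\le e_K$ coordinatewise.

So the average $x$ of $P_1,\dots,P_K$ satisfies $f_j(x)\le r|I_j|+1$ and $\hat w_i(x)\ge mq_i-1$. Since $\hat w_i(x)\le m\,w_i(x)+m$, we get $w_i(x)\ge q_i-2$. Finally, pass to a basic feasible solution on the support of $x$ with the same $m$ candidate sums, $m$ loads, and $h$ weights.

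**Finding $P_n$.** The objective decomposes over the candidates. A slot at position $p$ has a price, namely the sum of the load entries of $e_{n-1}$ over all $j$ with $p\in I_j$. This is an integer of size at most $mK$. A winning option also earns a reward that depends only on its candidate.

For each number of slots up to $r$ and each total price up to $rmK$, dynamic programming finds the most points obtainable from positions in $[k]$. Likewise it finds the fewest points obtainable from the other positions. The two tables yield a cheapest winning and a cheapest losing option of every candidate, if these exist. ∎

### 4.2 Rounding a Fractional Plan

A small absolute error in the loads, measured in whole candidates, is not enough. A shortage of $r$ top slots equals the share of one candidate, but it can spoil $r$ different candidates. We therefore control the *relative* error of each load, and pay for it in advance by shrinking the fractional values.

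**Lemma 3.** *Given $x$ as in Lemma 2, one can compute a valid plan $P$ with $|P|\ge m-\Delta$ and $w_i(P^+)\ge q_i-\Delta$ for all $i$, where $\Delta=O(\log(m+h)\log 2r+\sqrt h)$. The algorithm runs in expected polynomial time, and in deterministic polynomial time if $h=1$.*

*Proof.* Let $L$ be the least positive integer with $L\ge100\,(3+4\ln(1+Lr))$, so $L=O(\log 2r)$. Let $F$ be the set of options with $0<x_o<1$, and let $N=|F|$. While $N>L$, we set $\rho=L/N$ and perform a round of four steps. A round changes only values in $F$, and we update $F$ after each round.

**Step 1: Checkpoints.** Let $\varphi_j=\sum_{o\in F}f_j(o)x_o\le rN$. These numbers are nondecreasing along each chain. Cut each chain into maximal blocks on which $\lfloor\log_{1+\rho}(1+\rho\varphi_j)\rfloor$ is constant. The index of the largest set in a block is its *checkpoint*. If $j^*$ is the checkpoint of the block of $j$, then
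$$I_j\subseteq I_{j^*}\qquad\text{and}\qquad\varphi_{j^*}\le(1+\rho)\varphi_j+1.\tag{1}$$

We call the mass and the loads at the checkpoints the *protected quantities*. Since $\ln(1+\rho)\ge\rho/2$, each chain has at most $1+2(N/L)\ln(1+Lr)$ blocks. So the number of protected quantities is at most
$$3+4\,\frac NL\ln(1+Lr)\le\frac N{100}.$$

**Step 2: Shrinking.** Divide all values in $F$ by $1+\rho$. The mass and each weight decrease by at most $\rho N=L$.

**Step 3: Moving.** For each candidate with at least two options in $F$, group these options into pairs, leaving at most one over. If a candidate has exactly one option in $F$, this option forms a group alone. There are $n\ge N/3$ groups, so there are at most $n/32$ protected quantities.

Each group gets a parameter $y\in[-1,1]$. For a single option, put $x_o=(1+y)/2$. For a pair $o,o'$ with current sum $\sigma$, put $x_o=\sigma(1+y)/2$ and $x_{o'}=\sigma(1-y)/2$. Every point of $[-1,1]^n$ describes a fractional plan, and the current plan is some point $y^0$. The mass and the weights are affine in the parameters, with coefficients of absolute value at most $1/2$. The loads are affine with coefficients of absolute value at most $r/2$.

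We move to a point with at least $n/2$ coordinates in $\{-1,1\}$, changing each protected quantity by at most 1.

- If $h\le n/32$, take a vertex of the polytope of points in $[-1,1]^n$ that agree with $y^0$ on all protected quantities and all weights. There are at most $n/16$ equations, so at most $n/16$ coordinates lie outside $\{-1,1\}$. Since $n>L/3\ge100$, this case always applies when $h=1$.
- Otherwise, apply the Partial Coloring Lemma with $\delta=1/(rN)$. Use threshold $0$ for the protected quantities and $4\sqrt{\ln(1+32h/n)}$ for the weights. The hypothesis holds because $n/32+h/(1+32h/n)\le n/16$. Repeat until it succeeds, and then move the coordinates within $\delta$ of $\pm1$ to $\pm1$. This last move changes each quantity by at most $1/2$. In total, each weight changes by at most $1+2\sqrt{n\ln(1+32h/n)}$.

**Step 4: Truncating.** To keep the numbers short, round all values in $F$ down to multiples of $1/N$. No load increases, and the mass and each weight decrease by at most 1.

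**Effect of the rounds.** A parameter $\pm1$ makes at least one option of its group integral. Thus each round removes at least $N/6$ options from $F$, and the number of rounds is $R=O(\log(m+h))$.

By (1), the contribution of $F$ to load $j$ at the end of a round is at most its contribution to load $j^*$, which is at most
$$\frac{\varphi_{j^*}}{1+\rho}+1\le\varphi_j+2.$$
So every load grows by at most 2 per round.

The mass falls by at most $L+2$ per round. So does each weight, apart from the square-root terms. These occur only when $N\le3n<96h$. The function $n\mapsto n\ln(1+32h/n)$ is increasing, $n\le N$, and each round multiplies $N$ by at most $5/6$. Hence the square-root terms sum to at most
$$\sum_{i\ge0}2\sqrt{96h\,(5/6)^i\,\ln\bigl(1+(6/5)^i/3\bigr)}=O(\sqrt h).$$

**Restoring validity.** Once $N\le L$, set the remaining fractional values to 0. This gives a plan whose loads exceed their bounds by at most $d=2R+1$. Mark the $d$ smallest slots of winning options and the $d$ largest slots of losing options, or all of them if there are fewer. Delete the at most $2d$ options with a marked slot. Every load drops by at least $d$ or becomes 0, so the resulting plan is valid. The total loss in mass and in each weight is $O(L(R+1)+\sqrt h)$. ∎

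We take $\Delta$ to be a positive integer. Combining the lemmas gives the tool for Section 5.

**Proposition 1.** *Given a planning instance, one can either correctly declare it unsatisfiable, or find a manipulation that meets the requirements on disjoint sets $(A,B)$ with*
$$|A|\ge k-\Delta,\qquad|B|\ge m-k-\Delta,\qquad w_i(A)\ge q_i-\Delta\quad(i\in[h]).$$
*The bound $\Delta$ and the running time are as in Lemma 3.*

*Proof.* Apply Lemmas 2, 3, and 1(b), and put $A=P^+$ and $B=P^-$. The size bounds follow from $|A|+|B|\ge m-\Delta$, $|A|\le k$, and $|B|\le m-k$. ∎

## 5 Complexity of Near-Optimal Manipulation

### 5.1 Utilitarian and Candidate-Wise Egalitarian: Few Seats Are Lost

In this subsection $h=1$, so $\Delta=O(\log m\log 2r)$ and all algorithms are deterministic. We start with a coalition that has already agreed on a shortlist. It can find a suitable threshold by binary search, even if $Z$ is exponentially large.

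**Lemma 4.** *Given a set $T$ of $k$ candidates, one can compute in polynomial time a manipulation $W$ such that $|T\setminus S(W)|\le2\Delta$ if $T$ is attainable.*

*Proof.* Suppose some manipulation separates $T$ at $z^*$. We apply Proposition 1 with zero weights and target 0, once for each side.

**Winners.** For an integer $z$, let $\operatorname{need}(c)=z-s(c)$ and $\operatorname{room}(c)=-\infty$ on $T$, and let $\operatorname{need}=\operatorname{room}=+\infty$ outside $T$. By Lemma 1(a), this instance is satisfiable for $z=0$ and for all $z\le z^*$. It is unsatisfiable for $z>\max_c s(c)+r\alpha_1$.

Binary search finds a $z$ for which Proposition 1 returns a manipulation $W_1$, while the instance for $z+1$ is known to be unsatisfiable. Then $z\ge z^*$. Under $W_1$, a set $A\subseteq T$ of at least $k-\Delta$ candidates reaches final score $z$.

**Losers.** Let $\operatorname{need}=\operatorname{room}=-\infty$ on $T$, and let $\operatorname{need}(c)=+\infty$ and $\operatorname{room}(c)=z-1-s(c)$ outside $T$. This instance is satisfiable because $z\ge z^*$. We obtain $W_2$ and a set $B\subseteq C\setminus T$ of at least $m-k-\Delta$ candidates who stay below $z$. (If the instance is declared unsatisfiable, then $T$ is not attainable and we return any manipulation.)

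**Combination.** The $i$-th vote of $W$ ranks $T$ as in the $i$-th vote of $W_1$, followed by $C\setminus T$ as in the $i$-th vote of $W_2$. Members of $T$ gain at least as much as under $W_1$, and the others gain at most as much as under $W_2$. Observation 1 gives $|A\setminus S(W)|\le\Delta$. ∎

We now prove the main result.

**Theorem 1.** *There is a bound $t=O(\log m\log 2r)$ such that the following holds for every scoring vector, for utilitarian and candidate-wise egalitarian evaluation, and for lexicographic, optimistic, and pessimistic tie-breaking.*

*(a) If the scores are in unary, or $r$ is constant, or the coalition's utility $u$ takes a constant number of values, then a manipulation that is optimal up to $t$ seats can be computed in polynomial time.*

*(b) Without these assumptions, for every fixed $\varepsilon>0$ one can compute in polynomial time a manipulation $W$ with $u(S(W))\ge(1-\varepsilon)\,u^{-t}(S^*)$ for every attainable $S^*$.*

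*Proof.* Let $t=4\Delta$. Each algorithm below generates polynomially many manipulations, together with one arbitrary manipulation, and returns the best. So it suffices to fix an attainable $S^*$ with $u^{-t}(S^*)>0$ and show that some generated manipulation is good enough.

Let $\tau>0$ be the $t$-th largest utility in $S^*$, and let $w(c)=\min\{u(c)/\tau,1\}$ and $q=\lfloor w(S^*)\rfloor\in[k]$. We try all of the at most $mk$ possible pairs $(\tau,q)$. For the right pair,
$$w(S^*)=t+u^{-t}(S^*)/\tau\qquad\text{and}\qquad u(S)\ge\tau\,w(S)\ \text{ for all }S.\tag{2}$$

**Unary scores or constant $r$.** For each $z\in Z$, apply Proposition 1 with the requirements of threshold $z$, weight $w$, and target $q$. By Lemma 1(a), the instance is satisfiable when $S^*$ can be separated at $z$. By Observation 1, the manipulation $W$ found for this $z$ satisfies
$$w(S(W))\ge w(A)-\Delta\ge q-2\Delta\ge w(S^*)-t.$$
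By (2), $u(S(W))\ge u^{-t}(S^*)$.

**Few utility values.** Partition $C$ into classes $C_1,\dots,C_D$ of equal utility. Apply Lemma 4 to each of the at most $(k+1)^D$ sets $T(n_1,\dots,n_D)$ with $\sum_j n_j=k$. For $n_j=|S^*\cap C_j|$, this set has the same multiset of utilities as $S^*$, and it is attainable by Observation 2. All but $2\Delta\le t$ of its members are elected.

**The general case.** We use a guessing technique of Chekuri and Khanna [7]. Assume that $\varepsilon\le1/2$ is rational, and put
$$\delta=\varepsilon/3,\qquad D=\lceil\log_{1+\delta}(k/\delta)\rceil,\qquad\eta=\delta q/D,\qquad\omega_j=(1+\delta)^{-j}.$$
For $j\in[D]$, let $C_j=\{c:\omega_j<w(c)\le\omega_{j-1}\}$. The members of $S^*$ outside all classes have total weight at most $\delta\le\delta\,w(S^*)$.

Let $\gamma_j=\lfloor|S^*\cap C_j|\,\omega_j/\eta\rfloor$. Since $w(S^*)\le2q$, we have $\sum_j\gamma_j\le2D/\delta$. There are at most $2^{D+2D/\delta}$ nonnegative integer vectors with this property. For fixed $\varepsilon$ this number is polynomial in $k$, so we try them all.

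For the right vector, $n_j=\lceil\gamma_j\eta/\omega_j\rceil$ is at most $|S^*\cap C_j|$. So $T=T(n_1,\dots,n_D)$ is defined, and it is attainable by Observation 2. Moreover,
$$w(T)\ge\sum_j\gamma_j\eta\ge\sum_j|S^*\cap C_j|\,\omega_j-D\eta\ge\Bigl(\frac{1-\delta}{1+\delta}-\delta\Bigr)w(S^*)\ge(1-\varepsilon)\,w(S^*).$$
Lemma 4 yields $W$ with $w(S(W))\ge(1-\varepsilon)\,w(S^*)-2\Delta$. Since $(1-\varepsilon)t\ge2\Delta$, the claim follows from (2). ∎

### 5.2 Egalitarian: The Square Root of the Coalition Size

Exact egalitarian manipulation is NP-hard even for $\ell$-Bloc [5]. Proposition 1, however, can serve all manipulators at once. Let $u_{\max}=\max_{i,c}u_i(c)$, and let OPT be the largest egalitarian value of an attainable set.

**Theorem 2.** *Assume lexicographic tie-breaking, and let the scores be in unary or $r$ be constant. In expected polynomial time one can compute a manipulation $W$ with*
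$$\operatorname{egal}(S(W))\ge\mathrm{OPT}-O(\log m\log 2r+\sqrt r)\cdot u_{\max}.$$

*Proof.* Assume $u_{\max}>0$, and let $h=r$ and $w_i=u_i/u_{\max}$. Apply Proposition 1 for every threshold $z\in Z$ and every common target $q\in\{0,\dots,k\}$, and return the best manipulation found.

For $q=\lfloor\mathrm{OPT}/u_{\max}\rfloor$ and a threshold at which an optimal shortlist is separated, the instance is satisfiable. Observation 1 then gives $w_i(S(W))\ge q-2\Delta$ for all $i$. Finally, $\Delta=O(\log(m+r)\log 2r+\sqrt r)=O(\log m\log 2r+\sqrt r)$. ∎

The term $\sqrt r$ is needed already for SNTV, the rule with $\alpha=(1,0,\dots,0)$.

**Proposition 2.** *For some $\gamma>0$, it is NP-hard to find a manipulation of egalitarian value at least $\mathrm{OPT}-\gamma\sqrt r$, even for SNTV with 0/1 utilities and $m=\Theta(r)$.*

*Proof.* The *discrepancy* of a set system on $[n]$ is the minimum, over $Y\subseteq[n]$, of the maximum of $\bigl|2|Y\cap X|-|X|\bigr|$ over its sets $X$. For systems with $O(n)$ sets, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$ [6]. We may assume that all sets have even size, since otherwise the discrepancy is not 0. By repeating sets, we may assume that there are at least $n$ of them.

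We create two manipulators per set, so $r=\Theta(n)$ and $r\ge n$. There are $n$ *safe* candidates with base score $r+1$. There are $2n$ *open* candidates with base score $0$, namely the elements of $[n]$ and $n$ dummies. Let $k=2n$. The attainable sets consist of the safe candidates and any $n$ open ones. In particular, $S\cap[n]$ can be any subset of $[n]$.

The first manipulator of a set $X$ has utility 1 for $X$ and for $n-|X|/2$ safe candidates. The second has utility 1 for the open candidates outside $X$ and for $|X|/2$ safe candidates. All other utilities are 0. The two value an attainable $S$ at $n\pm(|S\cap X|-|X|/2)$. Hence OPT equals $n$ minus half the discrepancy. ∎

### 5.3 One Manipulator: No Seat Is Lost

For one manipulator, a sweep over the scores replaces the rounding. It also handles *uniformly random tie-breaking*, where the open seats go to a uniformly random subset of the tied candidates and the manipulator maximizes expected utility.

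**Theorem 3.** *For $r=1$ and every scoring vector, an optimal manipulation can be computed in polynomial time under lexicographic, optimistic, pessimistic, and uniformly random tie-breaking.*

*Proof.* We treat random tie-breaking with arbitrary integer base scores. This covers the other three rules, because the transformation of Section 2 leaves no ties.

Guess the $k$-th highest final score $z$ among the at most $m^2$ values $s(c)+\alpha_j$. Let $A$, $E$, and $B$ be the candidates finishing above, at, and below $z$. Guess also $a=|A|$ and $e=|E|$, where $a<k\le a+e$. The expected utility is
$$u(A)+\frac{k-a}{e}\,u(E).\tag{3}$$

**Realizable partitions.** Call $z-s(c)$ the *level* of $c$. Write $A_{\ge v}$ for the members of $A$ of level at least $v$, and similarly for other sets and comparisons. We claim that some vote produces the partition $(A,E,B)$ if and only if every level $v$ that occurs satisfies
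$$\begin{aligned}|E_{=v}|&\le|\{j:\alpha_j=v\}|,\\ |A_{\ge v}|+|E_{>v}|&\le|\{j:\alpha_j>v\}|,\\ |B_{\le v}|+|E_{<v}|&\le|\{j:\alpha_j<v\}|.\end{aligned}$$

The conditions are necessary because the candidates on the left must occupy positions on the right. For sufficiency, use the first condition to give each member of $E$ a position worth its level. Give the highest free positions to $A$, in order of decreasing level. By the second condition, each member of $A$ gets more than its level. Give the lowest free positions to $B$, in order of increasing level. By the third condition, each member of $B$ gets less than its level. Exactly $|A|+|B|$ positions were free, so the two assignments do not collide.

**Dynamic program.** Process the levels in decreasing order. A state records how many candidates have been put into $A$ and into $E$. A transition chooses these two numbers for the current level $v$. Together with the state and the totals $a$ and $e$, this determines all terms of the three conditions for $v$, so they can be checked.

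Within a level it is optimal to put the most valuable candidates into $A$ and the next ones into $E$, because $0<(k-a)/e\le1$. A most valuable sequence of transitions from $(0,0)$ to $(a,e)$ therefore maximizes (3). ∎

### 5.4 Limits: Constantly Many Seats Do Not Suffice

We use the following result from a recent preprint [20]; see also Doron-Arad [9]. *For every fixed $c$, it is NP-hard to distinguish bin packing instances that fit into $b$ bins from those that need more than $b+c$ bins, even if all item sizes are rational and exceed $1/6$ of the capacity.* No other result of this paper depends on it.

**Theorem 4.** *Fix $k\ge1$. Given a scoring vector in binary, an election, and $k$ favorites, it is NP-hard to distinguish whether five manipulators can elect all the favorites or none of them. Hence, unless P = NP, the bound $t$ in Theorem 1(a) cannot be replaced by a constant.*

*Proof.* We apply the quoted result with $c=50k$. Scale the sizes and the capacity $H$ to integers. Let there be $n$ items. We may assume $b\le n\le5b$, and we add items of size 0 until $n=5b$. A yes-instance then has a packing with exactly five items in each of $b$ bins.

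**Positions and candidates.** Let $M$ be the least power of two above $H$. Form a list of *sizes*, consisting of the $n$ item sizes and the *auxiliary* sizes $0,1,2,4,\dots,M/2$. The scoring vector has $k$ entries $2M$, one entry $M+y$ for each size $y$ in the list, and zeros otherwise. Thus the coalition hands out five *copies* of each listed size.

The candidates are the $k$ favorites, one *sink*, and the following *rivals*:

- $b$ *bins*, each of capacity $5M+H$;
- four *absorbers* of capacity $M+y$ for each item of size $y$;
- five *absorbers* of capacity $M+y$ for each auxiliary size $y$.

Ties are broken in favor of the favorites.

**Base scores.** For some number $\beta$, each favorite gets base score $\beta$ and the sink gets at most $\beta$. A rival of capacity $\kappa$ gets $z-\kappa$, where $z=\beta+10M$.

This is achieved by a standard construction. The $m$ cyclic shifts of a vote give all candidates the same score. Suppose one of these votes has the sink in position $i$ and a rival in position $j>i$. Exchanging the two in that vote moves $\alpha_i-\alpha_j$ points from the sink to the rival. All of $1,2,4,\dots,M$ occur as such differences. So $O(\log M)$ blocks of $m$ votes per rival produce the offsets $10M-\kappa$.

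**Yes-instances.** Give each favorite five entries $2M$, each absorber one copy of its size, and each bin the copies of five items packed together. Fill all other places with zeros. As in Lemma 1(b), this assignment splits into five votes. All favorites reach $z$ and nobody exceeds it, so all favorites are elected.

**No-instances.** Suppose some favorite is elected. Its final score is at most $z$, so at most $k-1$ rivals exceed their capacity. Call these rivals, the favorites, and the sink *exceptional*, and all other candidates *regular*. The exceptional candidates hold at most $10k$ copies.

A regular absorber for size $y$ holds at most one copy, and that copy has size at most $y$. There are $5b$ more copies than absorbers, so the regular bins hold at least $5b-10k$ copies. Call a regular bin with five copies *full*. The sizes in a full bin sum to at most $H$, and at most $10k$ bins are not full.

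Let $Q$ be the set of copies not held by regular absorbers. All but at most $10k+4\cdot10k=50k$ members of $Q$ lie in full bins. For any $\theta$, let $n_\theta$ and $a_\theta$ be the numbers of items and of auxiliary sizes that are at least $\theta$. Then $Q$ contains at least
$$5(n_\theta+a_\theta)-(4n_\theta+5a_\theta)=n_\theta$$
copies of size at least $\theta$. So we can map the items injectively to members of $Q$ that are at least as large.

Put each item into the full bin that holds its image, or into a new bin if there is none. This packs all items into at most $b+50k$ bins, a contradiction.

For the last claim of the theorem, take $k=t+1$ and give utility 1 exactly to the favorites. On yes-instances, a manipulation that is optimal up to $t$ seats elects a favorite. ∎

Finally, Theorem 1 does not extend to all score-based shortlisting. *Top-$k$ Copeland* elects the $k$ candidates who win the most pairwise majority contests. The next proof is in the spirit of the hardness of Copeland under random tie-breaking [18].

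**Proposition 3.** *For some $\gamma>0$, it is NP-hard to find a manipulation of top-$k$ Copeland that is optimal up to $\gamma m$ seats, even for one manipulator with 0/1 utilities.*

*Proof.* Maximum Independent Set is APX-hard on cubic graphs [1]. A cubic graph $G$ has an even number $n$ of vertices, and its independence number lies between $n/4$ and $n/2$. So some additive error $\Omega(n)$ is NP-hard to achieve.

The candidates are the vertices, with utility 1, and $n$ *blockers*, with utility 0. Blockers have priority in ties, and $k=n/2$. We prescribe the contests as follows.

- Adjacent vertices are tied.
- Contests between non-adjacent vertices follow an Eulerian orientation of the $(n-4)$-regular complement of $G$.
- Vertex $i$ beats blocker $j$ if $i+j$ is even, and loses otherwise.
- The blockers play a regular tournament on $n+1$ players with one player deleted.

McGarvey's construction [16] realizes this with margin 2 in every decided contest. So the manipulator determines only the tied contests.

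Half of the blockers have score $n$, and the others have score $n-1$. A vertex has score $n-2$ plus the number of neighbors that the manipulator ranks below it. The vertices ranked above all three neighbors form an independent set, and exactly these vertices are elected. Any independent set can be ranked first. So the optimal utility is the independence number, and $m=2n$. ∎

## 6 Conclusion

**Table 1.** Loss of polynomial-time manipulation, in seats. Lower bounds assume P ≠ NP. Egalitarian losses are in units of $u_{\max}$, with lexicographic tie-breaking. The utilitarian results also cover candidate-wise egalitarian evaluation.

| Rule and evaluation | Restrictions | Loss | Reference |
|---|---|---|---|
| scoring, one manipulator | none | $0$ | Thm. 3 |
| scoring, utilitarian | unary scores, constant $r$, or constantly many values of $u$ | $O(\log m\log 2r)$ | Thm. 1(a) |
| scoring, utilitarian | none | the same, and a factor $1-\varepsilon$ | Thm. 1(b) |
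| scoring, utilitarian | binary scores, $r=5$ | not constant | Thm. 4, using [20] |
| scoring, egalitarian | unary scores or constant $r$; randomized | $O(\log m\log 2r+\sqrt r)$ | Thm. 2 |
| SNTV, egalitarian | 0/1 utilities | $\Omega(\sqrt r)$ | Prop. 2 |
| Copeland, one manipulator | 0/1 utilities | $\Omega(m)$ | Prop. 3 |

Bartholdi, Tovey, and Trick [2] proposed computational hardness as a defense against manipulation. For shortlisting, NP-hardness alone says little about the strength of this defense. Both Borda and Copeland are hard to manipulate optimally. Yet hardness denies a utilitarian coalition only polylogarithmically many Borda seats, while it can deny a single voter a constant fraction of the Copeland seats.

Several questions remain open. For constant $r\ge5$, we do not know the exact growth of the loss; for $r=5$ it is unbounded and $O(\log m)$, and a similar gap is open for bin packing [9, 11]. We also do not know whether the factor $\log 2r$, or the factor $1-\varepsilon$ in Theorem 1(b), can be removed. Finally, our results do not cover weighted coalitions, random tie-breaking with several manipulators, or pessimistic egalitarian tie-breaking.
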